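# Limits of Proxy Models for Information Cascades with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cascade with missing nodes can be analyzed through a proxy, a model cascade that responds to sampling as the real one does. Sadikov, Medina, Leskovec and Garcia-Molina choose their proxy, a k-tree, by matching the expected numbers of nodes, edges, isolated nodes and components over a range of sample ratios. They suggest richer models for the cascades that k-trees fit poorly.

We ask how rich a model must be to match these counts, per node and within ε, for every cascade and at every sample ratio up to a fixed σ > 0. Out-degrees are unrestricted. For trees, proxies with Θ(1/ε) nodes and models with Θ(log³(1/ε)) parameter bits are necessary and sufficient. If a node may have two parents, the number of bits lies between Ω(ε^(−1/4)) and O(ε^(−1/2)). The required proxy size is then still finite, but it eventually exceeds every computable function of 1/ε, even if any graph may serve as a proxy. Consequently, no algorithm can output, given ε, a finite list of proxies that covers all such cascades. The proof of the size bound uses the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.

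## 1 Introduction

When a message spreads through a social network, its record is a cascade graph. Suppose Carol reposts a link that two of her contacts posted earlier. If we know which contact she copied, and know the same for everyone else, the record is a tree, called an *influence cascade*. Otherwise we draw an edge from both contacts and obtain a *network cascade*. In either case we usually see only a random sample of the participants.

Sadikov et al. [12] correct for the unseen participants by fitting a proxy. They subsample the observed cascade and trace four properties as functions of the sample ratio: the numbers of nodes (X1), edges (X2), isolated nodes (X3) and weakly connected components (X4). A grid search then finds a k-tree with similar curves. Their experiments lead them to conclude that each target cascade has a k-tree resembling it at all sample ratios [12, Section 5.2]. They also note that imbalanced cascades may call for another model, to which the same method would apply.

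**Why ask for a universal model?** The method can only return a proxy that is on its grid. The natural improvement is therefore a model guaranteed to contain a good proxy for every cascade. This looks attainable, since only four curves of one variable must be matched. We show that it is attainable for influence cascades. It is out of reach of any algorithm once one spurious edge per node is allowed.

| | One parent per node | At most k parents, k ≥ 2 fixed |
|---|---|---|
| Parameter bits | $\Theta(\log^3(1/\varepsilon))$ | $\Omega(\varepsilon^{-1/4})$ and $O(\varepsilon^{-1/2})$ |
| Nodes in the proxy | $\Theta(1/\varepsilon)$ | finite, but beyond every computable function |

Table 1: Worst-case cost of matching X1–X4 within ε per node, with unrestricted out-degrees.

**Related work on proxies.** Later theory on missing data has concentrated on estimating single quantities. Chierichetti, Kleinberg and Liben-Nowell [5] estimate the size of a tree from revealed paths. Klusowski and Wu [9] find the minimax error for counting the components of a sampled chordal graph. Neither asks which sampling curves can occur. Our bit count for trees is a discrete counterpart of the entropy estimate for Laplace transforms by Gao, Li and Wellner [7].

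The closest work concerns small approximations of large graphs. Alon observed that the neighborhood statistics of a bounded-degree graph are approximated by those of a graph of bounded size [10, Proposition 5.9]. Lyons, Terlov and Vidnyánszky [11] deduced from the refutation of the Aldous–Lyons conjecture [2, 3] that this size has no computable bound. Our passage from undecidability to a size bound follows the same idea.

Their approximating graph must reproduce the frequency of every neighborhood of a given radius, whereas ours must reproduce only X1–X4. These curves say little on their face: on trees they see only the degree sequence. Our main work is to construct cascades whose curves nevertheless force a prescribed local structure on every proxy. The maximum degree is fixed in [11], while our out-degrees grow with 1/ε.

**Outline.** Section 2 states the problem. Section 3 settles it for influence cascades, and Section 4 bounds the number of parameters for network cascades. Section 5 proves the main result, on proxy size. Two proofs are deferred to the Appendix.

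## 2 Problem Statement

All graphs are finite, nonempty and simple. A *k-cascade* is a directed acyclic graph with exactly one source and all in-degrees at most $k$. Influence cascades are the 1-cascades, and the k-trees of [12] are k-cascades. The *depth* is the length of a longest directed path. Properties X1–X4 ignore directions, so they make sense for any graph.

Let $G$ have $n$ nodes, of which a fraction $\pi_d(G)$ have degree $d$. Keep each node independently with probability $p$, and let $G_p$ be the induced subgraph. We write $q=1-p$ and let $\mathrm{cc}$ count components. Dividing the expectations of X1–X4 by $n$ gives $p$ and the three *curves*

$$x_2^G(p)=p^2\frac{|E(G)|}{n},\qquad x_3^G(p)=p\sum_d\pi_d(G)\,q^d,\qquad x_4^G(p)=\frac{\mathbb E\,\mathrm{cc}(G_p)}{n}.$$

Fix a rational sample ratio $\sigma\in(0,1]$. Subsampling gives access to the ratios $p\le\sigma$. The *distance* between two triples of curves is their largest difference over $i\in\{2,3,4\}$ and $p\in[0,\sigma]$. An *ε-proxy* of a cascade $C$ is any graph whose curves are within distance $\varepsilon$ of those of $C$. Implied constants may depend on $\sigma$ and $k$.

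**Methodology.** We measure the cost of a universal model in two ways.

- $N_k(\varepsilon)$ is the least $N$ such that every k-cascade has an ε-proxy with at most $N$ nodes.
- $M_k(\varepsilon)$ is the least size of a set of triples of functions that comes within distance $\varepsilon$ of every k-cascade.

Thus $M_k(\varepsilon)$ is the number of grid points that a universal model needs, and $\log_2M_k(\varepsilon)$ is its number of parameter bits. The triples need not come from graphs, so interpolated real-valued parameters, as used in [12], are allowed.

## 3 Models for Influence Cascades

A tree with $n$ nodes has

$$x_2(p)=p^2(1-1/n),\qquad x_4(p)=p-x_2(p).\tag{1}$$

Only X3 carries information about its shape.

**Theorem 1** *As $\varepsilon\to0$, $N_1(\varepsilon)=\Theta(1/\varepsilon)$. The upper bound is attained by proxies that are trees.*

**Proof:** Let $N=\lceil3/\varepsilon\rceil$, and consider a tree with $n>N$ nodes and degrees $d_1\ge\dots\ge d_n$. Put $d'_j=d_{\lceil jn/N\rceil}$ for $1\le j\le N$. By monotonicity, $\sum d'_j\le N(2-2/n)<2N$. Append the degrees $1$ and $2N+1-\sum d'_j$. We now have $N+2$ positive integers with sum $2(N+2)-2$, so they are the degrees of a tree.

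The average of the $q^{d'_j}$ is a Riemann sum of a monotone function with values in $[0,1]$. It is therefore within $1/N$ of the average of the $q^{d_i}$. The two extra nodes change it by at most $2/N$. By (1), the new tree is a $3/N$-proxy.

For the lower bound, take a star with $n\ge1/\varepsilon$ nodes. It has $x_4-x_3\le\varepsilon$. For small $\varepsilon$, X2 forces a proxy to have an edge. A proxy with $n'$ nodes then has $x_4(\sigma)-x_3(\sigma)\ge\sigma^2/n'$, so $n'\ge\sigma^2/(3\varepsilon)$. ■

**Lemma 1** *The curve $x_3$ of any graph can be specified to within $\varepsilon$ by $O(\log^3(1/\varepsilon))$ bits.*

**Proof:** For $p\le\varepsilon$ use the value 0. The function $u(p)=\sum\pi_d(1-p)^d$ has modulus at most 1 on the complex disc $|1-p|\le1$. For $0<a\le1$ this disc contains the disc $|p-a|\le a$. Hence $u(p)=\sum_ic_i((p-a)/a)^i$ with $|c_i|\le1$. On $[a/2,a]$ it suffices to keep $O(\log(1/\varepsilon))$ coefficients, rounded to multiples of $\varepsilon/4$. Finally, $O(\log(1/\varepsilon))$ such intervals cover $[\varepsilon,1]$. ■

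**Theorem 2** *As $\varepsilon\to0$, $\log M_1(\varepsilon)=\Theta(\log^3(1/\varepsilon))$.*

**Proof:** For the upper bound, combine Lemma 1 with (1), recording $1/n$ to within $\varepsilon$. The lower bound is in Appendix A.1. ■

## 4 Models for Network Cascades

Spurious edges create cycles, and X4 registers them. Let $\mathrm{cyc}=|E|-|V|+\mathrm{cc}$ be the cycle rank. Then $x_4=p-x_2+z$, where $z(p)=\mathbb E\,\mathrm{cyc}(G_p)/n$.

**Lemma 2** *For a k-cascade, $z$ is convex, $z(0)=0$, and $0\le z'\le2k$.*

**Proof:** Add a node $v$ to a node set $U\not\ni v$. The cycle rank grows by the number of neighbors of $v$ in $U$, minus the number of components of $G[U]$ that contain them. This increment lies in $[0,\deg v]$.

The increment is nondecreasing in $U$. A new neighbor of $v$ raises the first count by one and the second by at most one. Any other new node can only merge the components being counted. Since $nz'(p)$ is the sum over $v$ of the expected increments, the claim follows. ■

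**Theorem 3** *For every fixed $k$, $\log M_k(\varepsilon)=O(\varepsilon^{-1/2})$, and $N_k(\varepsilon)$ is finite.*

**Proof:** One number in $[0,k]$ determines $x_2$, and Lemma 1 handles $x_3$. By Bronshtein's theorem [4], the convex functions on an interval with uniformly bounded values and slopes have a uniform ε-net of size $\exp O(\varepsilon^{-1/2})$. By Lemma 2 this handles $z$.

For finiteness, cover the k-cascades by finitely many balls of radius $\varepsilon/2$, and pick one cascade from each ball. ■

The lower bound places percolation thresholds at many different sample ratios. We use the following result of Erdős and Rényi [6]. If $c_n\to c>0$, then $\mathrm{cyc}(G(n,c_n/n))/n$ converges in probability to

$$\gamma(c)=\frac{(c-1)^2-(1-\bar c)^2}{2c},\qquad\text{where }\bar c\le1\text{ and }\bar ce^{-\bar c}=ce^{-c}.$$

Thus $\gamma(c)=0$ for $c\le1$, and $\gamma(c)\sim\frac23(c-1)^3$ as $c\downarrow1$.

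**Theorem 4** *For $k\ge2$, $\log M_k(\varepsilon)=\Omega(\varepsilon^{-1/4})$ as $\varepsilon\to0$. This holds even if only 2-cascades of depth two must be matched.*

**Proof:** Let $H$ be a graph with $h$ nodes, called hubs, and $\ell$ edges. Form a cascade $C$ by making every hub a child of a new root, and replacing each edge by a common child of its two ends. After sampling, let $\Gamma$ be the graph on the kept hubs whose edges are the kept common children of two kept hubs. Conditioning on whether the root is kept gives

$$\mathbb E\,\mathrm{cc}(C_p)=\ell pq^2+p+q\big(hp-\ell p^3+\mathbb E\,\mathrm{cyc}(\Gamma)\big).\tag{2}$$

Let $J$ be a large integer. Put $p_j=\frac\sigma4(1+j/J)$ for $0\le j\le J$, and $\lambda_i=p_{i-1}^{-2}$ for $1\le i\le J$. Each $\lambda_i$ is at most $\lambda=\lceil16/\sigma^2\rceil$.

Given $a\in(0,1/J]^J$ and a large $m$, take disjoint random graphs $G(m_i,\lambda_i/m_i)$ with $m_i=\lfloor a_im\rfloor$. With probability tending to 1 they have at most $\lambda m$ edges in total. Add a disjoint path and isolated nodes so that $\ell=\lambda m$ and $h=(\lambda+2)m$.

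Within block $i$, the graph $\Gamma$ is a random graph on $(p+o(1))m_i$ nodes with mean degree tending to $\lambda_ip^2$. Hence

$$\mathrm{cyc}(\Gamma)/m\to p\sum_ia_i\gamma(\lambda_ip^2)$$

in probability. These variables are bounded, so we can fix realizations of $H$ whose conditional expectations converge at each of $p_1,\dots,p_J$.

By (2), the closure of the set of vectors $(x_4^C(p_j))_{j=1}^J$ contains a translate of $U[0,1/J]^J$, where

$$U_{ji}=\frac{p_j(1-p_j)\,\gamma(\lambda_ip_j^2)}{2\lambda+2}.$$

For $j<i$ we have $\lambda_ip_j^2\le1$, so $U$ is triangular. Also $1+1/J\le\lambda_ip_i^2\le1+3/J$, so $U_{ii}\ge cJ^{-3}$ with $c=c(\sigma)>0$. The translate therefore has volume at least $(cJ^{-4})^J$.

One triple of functions covers a closed cube of volume $(2\varepsilon)^J$. Taking $J=\lfloor(c/4\varepsilon)^{1/4}\rfloor$ gives $M_k(\varepsilon)\ge2^J$. ■

Suppose each parameter of a model ranges over a grid of $\varepsilon^{-O(1)}$ values. Then a universal model needs $\Theta(\log^2(1/\varepsilon))$ parameters for influence cascades, and $\Omega(\varepsilon^{-1/4}/\log(1/\varepsilon))$ for network cascades.

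## 5 Model Estimation

By Theorem 3, a finite list of proxies covers all 2-cascades. We now show that no algorithm can find such a list. We encode an arbitrary edge-colored graph in a cascade, and recover a similar edge-colored graph from any proxy.

Let $H$ be a graph whose edges are properly colored from $[s]=\{1,\dots,s\}$. The *star* of a node is the set of colors on its edges. Let $\nu_H(S)$ be the fraction of nodes with star $S$. For a set $T$ of three colors, let $\tau_H(T)$ be the number of triangles with color set $T$, divided by $|V(H)|$.

A properly edge-colored graph $H'$ is a *δ-imitation* of $H$ if

$$\sum_S|\nu_{H'}(S)-\nu_H(S)|\le\delta\qquad\text{and}\qquad\tau_{H'}(T)\ge\tau_H(T)-\delta\ \text{ for all }T.$$

### 5.1 The Target Cascade

Let $L$ be a large integer, and put

$$D=L^6,\qquad F=L^3,\qquad\rho=D^{-6}.$$

In Sections 5.1 and 5.2, all implied constants and the threshold for "large" are computable from $s$. They do not depend on $H$ or $L$.

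**Weights.** Let $R=s+3$, and give color $i$ the weight $w_i=R^{s+1}+R^i$. *A sum of fewer than $R$ weights, with repetition allowed, has only one representation as a sum of weights.* Indeed, its base-$R$ digits give the multiplicities, and any sum of $R$ or more weights is too large.

For nonempty $S\subseteq[s]$, put $w(S)=\sum_{i\in S}w_i$. In any graph, call a node a *hub of type $S$* if its degree lies in $[Dw(S),Dw(S)+3F]$. These intervals are disjoint, and hub degrees are at most $\Delta=Dw([s])+3F=O(D)$. Call a node of degree 2 a *link*.

**Construction.** Assume $H$ has no isolated nodes. Replace it by enough disjoint copies that it has $m\ge F/\rho$ nodes, which changes neither $\nu_H$ nor $\tau_H$. Number the nodes $1,\dots,m$. The cascade $C$ consists of these nodes and the following links, each a new node adjacent to two of them:

1. $Dw_i$ links between the ends of each edge of color $i$;
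2. one link between $j$ and $j'$ whenever $0<j-j'\le F$;
3. one link between $\lfloor j/2\rfloor$ and $j$, for each $j\ge2$.

Direct each path of the third kind from $\lfloor j/2\rfloor$ to $j$, and make every other link a child of both its neighbors. Then $C$ is a 2-cascade with root 1 and depth at most $2\log_2m+1$.

A node of $H$ meets at most $3F$ links of the last two kinds, so it is a hub whose type is its star. A pair of hubs shares at most two such links.

### 5.2 Structure of a Proxy

**Degrees.** Properties X2 and X3 fix the degree distribution.

**Lemma 3** *From $s$ and $L$ one can compute a rational $\varepsilon\in(0,\rho]$ such that every ε-proxy $G$ of $C$ satisfies $\sum_d(1+d)\,|\pi_d(G)-\pi_d(C)|\le\rho$.*

**Proof:** Consider the sequences $(q^d)_{d\ge0}$ for rational $q\in[1-\sigma/2,1-\sigma/4]$. They span a dense subspace of the sequence space $c_0$. Indeed, an $\ell^1$ sequence that annihilates them defines a power series vanishing on an interval, and so is zero.

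Given $d\le\Delta$ and a rational $\eta>0$, search for a finite rational combination of these sequences at uniform distance less than $\eta$ from the $d$-th unit vector. This condition can be verified, because the sequences decay geometrically. Let $c$ be the vector of coefficients. Pairing with $\pi(G)-\pi(C)$ and using X3 gives

$$|\pi_d(G)-\pi_d(C)|\le2\eta+4\varepsilon\|c\|_1/\sigma.$$

Since $C$ has no degree above $\Delta$, X2 gives

$$\sum_{d>\Delta}d\,\pi_d(G)\le2\varepsilon/\sigma^2+\sum_{d\le\Delta}d\,|\pi_d(G)-\pi_d(C)|.$$

Choose first $\eta$ and then $\varepsilon$ small enough. ■

Fix this $\varepsilon$ and an ε-proxy $G$ with $n'$ nodes, of which $m'$ are hubs. Let $G^\circ$ consist of the hubs of $G$, the links with two hub neighbors, and the edges of those links. Nodes keep the roles and types that they have in $G$.

**Adjacency.** The gap between X4 and X3 shows that $G^\circ$ is nearly all of $G$.

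**Lemma 4** *We have $n'=O(Dm')$, and $G^\circ$ omits $O(\rho n')$ nodes and edges of $G$. Per hub, the following quantities differ by $O(D^{-4})$ between $C$ and $G^\circ$: the number of hubs of each type, the number of links, and the expected number of components at each $p\le\sigma$.*

**Proof:** Take $p=\sigma/2$. Every component of $C_p$ with at least two nodes has a lowest-numbered hub $j$. If $j>F$, none of the $F$ disjoint two-step paths of the second kind from $j$ to $j-1,\dots,j-F$ was kept. Hence, for large $L$,

$$x_4^C(p)-x_3^C(p)\le F/m+(1-p^2)^F\le2\rho.$$

The same difference for $G$ is thus at most $4\rho$. An edge between two links forms a two-node component with probability at least $p^2q^2$. So $G$ has $O(\rho n')$ such edges.

By Lemma 3, the nodes that are neither hubs nor links have total number and total degree at most $\rho n'$. The degree sums of hubs and of links are equal in $C$, so in $G$ they differ by at most $\rho n'$. Edges from hubs to links cancel in this difference. It follows that $G$ has $O(\rho n')$ edges between hubs.

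Therefore $G^\circ$ arises by deleting $O(\rho n')$ edges and then $O(\rho n')$ isolated nodes. Each deletion changes the expected number of components by at most 1. The three listed quantities, divided by $|V(C)|$ and $n'$ respectively, are thus at most 1 and agree to within $O(\rho)$.

The fraction of hubs is $\Omega(1/D)$ in $C$, and by Lemma 3 the fraction in $G$ is within $\rho$ of it. Dividing by these fractions leaves an error of $O(\rho D^2)=O(D^{-4})$. ■

**Small sample ratios.** Let $B$ be $C$ or $G^\circ$, with $m_B$ hubs and $\ell_B$ links. For a pair $e$ of hubs, let $u_e$ be its number of common links divided by $D$, and let $y_e=\exp(-u_e)$. The $u_e$ at any one hub sum to $O(1)$.

For a polynomial $f$ with $f(1)=0$, put $h(y)=-yf'(y)$ and

$$f^\triangle(y_1,y_2,y_3)=h(1)-\sum_ih(y_i)+\sum_{i<j}h(y_iy_j)-h(y_1y_2y_3).\tag{3}$$

Define sums over pairs and over triples of hubs:

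$$P_B(f)=\frac1{m_B}\sum_ef(y_e),\qquad Q_B(f)=\frac1{m_B}\sum_{\{a,b,c\}}f^\triangle(y_{ab},y_{bc},y_{ac}).$$

If $f(y)=\sum_{t\ge1}c_t(1-y^t)$, then $f^\triangle=\sum_tt\,c_t\prod_i(1-y_i^t)$. Consequently

$$f^\triangle(y_{ab},y_{bc},y_{ac})=O(u_{ab}u_{bc}u_{ac})\qquad\text{and}\qquad Q_B(f)=O(1).\tag{4}$$

The constants here and in the next lemma also depend, computably, on $f$. We will use only finitely many polynomials, all computable from $s$.

**Lemma 5** $\ P_{G^\circ}(f)-Q_{G^\circ}(f)/D=P_C(f)-Q_C(f)/D+O(D^{-2})$.

**Proof:** By linearity we may take $f(y)=1-y^t$. Sample at $p=1-\exp(-t/D)=t/D+O(D^{-2})$, which is at most $\sigma$ for large $L$.

Let $\Gamma$ be the graph on the kept hubs in which a pair is adjacent if one of its common links is kept. Given the kept hubs, the pairs are adjacent independently, with probabilities $1-y_e^t\le tu_e$. The components of $B_p$ are its isolated links, together with one component for each component of $\Gamma$.

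In a component with at most three nodes, the cycle rank equals the number of triangles. In a larger component, every edge and every triangle lies in a connected set of four nodes. There, the cycle rank and the number of triangles are both at most six times the number of such sets. Summing over four-node paths and stars, the expected number of such sets is $O(p^4m_B)$. Hence

$$\frac{\mathbb E\,\mathrm{cc}(B_p)}{m_B}=\frac{\ell_B}{m_B}pq^2+p-p^2P_B(f)+\frac{p^3}{t}Q_B(f)+O(p^4).$$

Subtract the identities for $B=C$ and $B=G^\circ$, apply Lemma 4, and divide by $p^2$. By (4) we may replace $p/t$ with $1/D$. ■

In Lemma 5, pairs enter through the values of $f$ and triples through its derivative. A nonnegative polynomial with double zeros can therefore exclude unwanted pairs, while its slope elsewhere selects the triangles that we want to count.

Put $z_i=\exp(-w_i)$. Say that a pair $e$ has *color $i$* if $|u_e-w_i|\le1/L$, and that it is *stray* if it has no color. Each hub lies in $O(1)$ colored pairs.

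In $C$, the colored pairs are the edges of $H$, and they satisfy $|u_e-w_i|\le2/D$. Stray pairs of $C$ have $u_e\le2/D$, and at most $3F$ of them at each hub have $u_e\ne0$.

**Lemma 6** *In $G^\circ$ the stray pairs satisfy $\sum u_e=O(m'/L)$. Deleting $O(m'/L)$ colored pairs leaves a properly edge-colored graph $H'$ on the hubs, with $\sum_S|\nu_{H'}(S)-\nu_H(S)|=O(1/L)$.*

**Proof:** Take $f(y)=(1-y)\prod_i(y-z_i)^2$, which is nonnegative on $[0,1]$. The description of $C$ gives $P_C(f)=O(F/D)$. By Lemma 5 and (4), $P_{G^\circ}(f)=O(L^{-3})$.

The $u_e$ are bounded, and each is within $1/2$ of at most one weight. So a stray pair has $f(y_e)=\Omega(u_e/L^2)$. This proves the first claim.

Call a hub *regular* if its stray pairs have $\sum u_e\le1/4$ and it lost at most $D/4$ edges in passing to $G^\circ$. By the first claim and Lemma 4, all but $O(m'/L)$ hubs are regular.

At a regular hub of type $S$, add up the weights $w_i$ of the colors of its colored pairs. The sum is an integer within $1/2+3F/D+O(1/L)<1$ of $w(S)$, so it equals $w(S)$. By unique representation, the hub sees each color of $S$ exactly once and sees no other color.

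Delete the colored pairs at irregular hubs. The remaining coloring is proper, and star equals type at all but $O(m'/L)$ hubs. Lemma 4 gives the bound on $\nu_{H'}$. ■

**Lemma 7** *For every set $T$ of three colors, $\tau_{H'}(T)\ge\tau_H(T)-O(1/L)$.*

**Proof:** Let $Z$ be the set of products of at most three of the $z_i$, with repetition allowed and including the empty product 1. By unique representation, different multisets give different products. Put

$$\zeta=\prod_{i\in T}z_i,\qquad g(y)=\prod_{z\in Z\setminus\{\zeta\}}\frac{y-z}{\zeta-z},$$

$$f(y)=g(y)^2\Big(1+\big(\tfrac1{2\zeta}-g'(\zeta)\big)(y-\zeta)\Big)^2.$$

Then $f\ge0$, both $f$ and $f'$ vanish on $Z\setminus\{\zeta\}$, and $f'(\zeta)=1/\zeta$. By (3), $f^\triangle(z_i,z_j,z_l)$ is 1 if $\{i,j,l\}=T$ and 0 otherwise.

The double zeros at 1 and at the $z_i$ give $P_C(f)=O(F/D^2)$. Since $P_{G^\circ}(f)\ge0$, Lemma 5 yields

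$$Q_{G^\circ}(f)\ge Q_C(f)-O(F/D).$$

It remains to evaluate both sides. By (4), the triples containing a given stray pair $e$ contribute $O(u_e)$ in total. By Lemma 6, all triples with a stray pair contribute $O(1/L)$ to $Q_{G^\circ}(f)$.

There are $O(m')$ fully colored triples. For each, $f^\triangle$ is within $O(1/L)$ of the indicator that its color set is $T$. Only $O(m'/L)$ of them lose an edge in passing to $H'$. Hence $Q_{G^\circ}(f)=\tau_{H'}(T)+O(1/L)$. The same argument gives $Q_C(f)=\tau_H(T)+O(1/L)$. ■

Choosing $L$ large in Lemmas 3, 6 and 7 gives the following.

**Corollary 1** *From $s$ and a rational $\delta>0$ one can compute a rational $\varepsilon>0$ with the following property. For every graph $H$ without isolated nodes, properly edge-colored from $[s]$, there is a 2-cascade $C$ such that every ε-proxy $G$ of $C$ yields a δ-imitation of $H$ with at most $|V(G)|$ nodes. The depth of $C$ is at most $2\log_2|V(C)|+1$.*

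### 5.3 Size of the Smallest Proxy

A *subgroup test* $\mathcal T$ consists of a finite set $A$ of generators, a finite subset $K$ of the free group $\mathbb F(A)$, and a function $v:2^K\to[0,1]\cap\mathbb Q$. This is the definition in [2], with the challenges averaged into one function.

The *value* of an action of $\mathbb F(A)$ on a finite nonempty set is the average, over its points $x$, of $v(\{w\in K:xw=x\})$. Let $\mathrm{val}(\mathcal T)$ be the supremum over all finite actions. We use the following result of Bowen, Chapman, Lubotzky and Vidick [2, Section 7], completed by Bowen, Chapman and Vidick [3, Theorem 1.1].

**Undecidability of subgroup tests.** *There is an algorithm that, given a Turing machine $\mathcal M$, outputs a test $\mathcal T_{\mathcal M}$ and a rational $\theta_{\mathcal M}>0$. If $\mathcal M$ halts, then $\mathrm{val}(\mathcal T_{\mathcal M})=1$. Otherwise $\mathrm{val}(\mathcal T_{\mathcal M})\le1-\theta_{\mathcal M}$.*

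The next lemma shows that stars and triangles are enough to certify the value of an action. Its proof is in Appendix A.2.

**Lemma 8** *From a test $\mathcal T$ one can compute integers $s$ and $\kappa$ with the following property. For every finite action, of value $\omega$ say, there is a graph $H$ without isolated nodes, properly edge-colored from $[s]$, such that the node set of every δ-imitation of $H$ carries an action of value at least $\omega-\kappa\delta$.*

**Theorem 5** *Let $k\ge2$, and let $f:\mathbb N\to\mathbb N$ be computable. Then $N_k(1/a)>f(a)$ for all sufficiently large integers $a$. This holds even if the targets are restricted to 2-cascades of depth at most $2\log_2n+1$, where $n$ is their number of nodes.*

**Proof:** Let $N(\varepsilon)\le N_k(\varepsilon)$ be the proxy size for the restricted targets. Given $\mathcal M$, apply Lemma 8 to $\mathcal T_{\mathcal M}$, and then Corollary 1 with $\delta=\theta_{\mathcal M}/(3\kappa)$. This computes a rational $\varepsilon(\mathcal M)>0$.

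Call an action *winning* for $\mathcal M$ if its value exceeds $1-\theta_{\mathcal M}$. If $\mathcal M$ does not halt, no action is winning. If it halts, some action has value above $1-\theta_{\mathcal M}/3$. Encode that action as a cascade and take the smallest proxy. This yields a winning action on at most $N(\varepsilon(\mathcal M))$ points.

We may assume that $f$ is nondecreasing. By the recursion theorem, there is a computable sequence of machines $\mathcal M_1,\mathcal M_2,\dots$ that behave as follows. Put

$$a_j=\sum_{i\le j}\lceil1/\varepsilon(\mathcal M_i)\rceil.$$

This strictly increasing sequence is computed from the descriptions of the machines, without running them. Machine $\mathcal M_j$ examines all actions on at most $f(a_{j+1})$ points. It loops forever if one of them is winning for $\mathcal M_j$, and halts otherwise.

A machine that loops has no winning action. So $\mathcal M_j$ halts, having found none, and therefore $N(\varepsilon(\mathcal M_j))>f(a_{j+1})$. For $a_j\le a\le a_{j+1}$ we get

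$$N(1/a)\ge N(\varepsilon(\mathcal M_j))>f(a_{j+1})\ge f(a).\qquad■$$

**Corollary 2** *Fix an integer $c\ge1$.*

*(a) No algorithm, given a rational $\varepsilon>0$, outputs a finite list of graphs that contains an ε-proxy of every 2-cascade.*

*(b) Consider inputs consisting of a rational $\varepsilon>0$ and three piecewise linear curves with rational data. No algorithm halts on all inputs, accepts whenever some 2-cascade is within $\varepsilon$ of the curves, and rejects whenever no graph is within $c\varepsilon$ of them.*

**Proof:** In (a), the largest graph in the list would give a computable bound on $N_2$.

For (b), the curves of 2-cascades are uniformly bounded and uniformly Lipschitz. This follows from Lemma 2 and from $|(pq^d)'|\le1$. So we can compute a finite set of piecewise linear triples that comes within $\varepsilon$ of all of them.

Keep the triples that the algorithm accepts. For each, search for a graph at distance less than $(c+1)\varepsilon$. Every such search ends, and the graphs found include a $(c+2)\varepsilon$-proxy of every 2-cascade. This contradicts (a). ■

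## 6 Discussion and Conclusion

We asked how far the proxy model of [12] can be enlarged toward one that fits every cascade. With error measured per node, uniformly over $p\le\sigma$, we showed the following.

- Influence cascades admit a small universal model, and we determined its cost up to constant factors.
- A second parent raises the number of parameters from polylogarithmic to polynomial in $1/\varepsilon$, already at depth two.
- With a second parent, no algorithm can build a universal list of proxies, or approximate the best achievable fit within a constant factor.

These are worst-case statements as $\varepsilon\to0$. They do not conflict with the good fits that [12] reports on Twitter and blog data. They show that a general guarantee of such fits needs assumptions beyond small in-degree and logarithmic depth.

Two questions remain. We have not determined the exponent of $\log M_2(\varepsilon)$, which lies between $1/4$ and $1/2$. Also, the proof of Theorem 5 uses out-degrees that grow, and sample ratios that shrink, as $\varepsilon\to0$. We do not know whether the theorem holds for a fixed out-degree or for a fixed finite set of sample ratios.

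## References

[1] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[2] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[3] L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398, 1976.

[5] F. Chierichetti, J. Kleinberg, and D. Liben-Nowell. Reconstructing patterns of information diffusion from incomplete observations. In *NIPS*, pages 792–800, 2011.

[6] P. Erdős and A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5:17–61, 1960.

[7] F. Gao, W. V. Li, and J. A. Wellner. How many Laplace transforms of probability measures are there? *Proc. Amer. Math. Soc.*, 138:4331–4344, 2010.

[8] H. Hatami, L. Lovász, and B. Szegedy. Limits of locally–globally convergent graph sequences. *Geom. Funct. Anal.*, 24:269–296, 2014.

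[9] J. M. Klusowski and Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli*, 26(3), 2020.

[10] L. Lovász. Very large graphs. arXiv:0902.0132.

[11] C. Lyons, G. Terlov, and Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215.

[12] E. Sadikov, M. Medina, J. Leskovec, and H. Garcia-Molina. Correcting for missing data in information cascades. In *WSDM*, 2011. Extended version, November 2010.

## A Appendix

### A.1 Lower Bound in Theorem 2

We use the classical formula [1, Section 4.2] for distinct nonnegative exponents $d_0,\dots,d_J$. The distance in $L^2[0,1]$ from $q^{d_j}$ to the span of the other powers $q^{d_i}$ is

$$\frac1{\sqrt{2d_j+1}}\prod_{i\ne j}\frac{|d_i-d_j|}{d_i+d_j+1}.\tag{5}$$

Let $b=\lfloor\varepsilon^{-1/40}\rfloor$ be large, and put $\Lambda=\ln b$ and $J=\lfloor\Lambda^2\rfloor$. Let $d_0=b$, and let $d_{j+1}$ be the least integer with $d_{j+1}+\frac12\ge e^{1/\Lambda}(d_j+\frac12)$. Then

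$$d_J+\tfrac12\le e^{J/\Lambda}\big(b+\tfrac12+J\big)\le2b^2.$$

Factor $i$ of the product in (5) is at least $\tanh(|i-j|/(2\Lambda))$. Since $\int_0^\infty-\ln\tanh(x/2)\,dx=\pi^2/4$, the product is at least $e^{-\pi^2\Lambda/2}\ge b^{-5}$. So (5) is at least $b^{-6}/2$.

For each $a\in\{1,\dots,b\}^J$, form a tree on $n=b^{20}$ nodes with the following degrees:

- $a_j$ nodes of degree $d_j$, for $1\le j\le J$;
- $a_0=Jb-\sum_{j\ge1}a_j$ nodes of degree $d_0$;
- $n-Jb-1$ leaves;
- one last node, whose degree brings the degree sum to $2n-2$.

The last degree is at least $n/2$, so that node contributes at most $2/n$ to $nx_3$.

Suppose that the trees for $a\ne a'$ are within distance $2\varepsilon$. Put $v(q)=\sum_{j=0}^J(a_j-a'_j)q^{d_j}$. For $p\le\sigma$ we have $p|v|\le2\varepsilon n+2/n\le4b^{-20}$. On all of $[0,1]$ we have $|v|\le b^2q^b$. Therefore

$$\int_0^1v^2\,dq\le\int_0^\infty\min\{b^2,4b^{-20}/p\}^2\,dp+b^4(1-\sigma)^{2b}=8b^{-18}+b^4(1-\sigma)^{2b}.$$

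But $v$ has a nonzero integer coefficient, so (5) gives $\int_0^1v^2\,dq\ge b^{-12}/4$. This is a contradiction for large $b$.

The $b^J$ trees are thus pairwise more than $2\varepsilon$ apart, and $\ln M_1(\varepsilon)\ge J\Lambda=\Omega(\log^3(1/\varepsilon))$. ■

### A.2 Proof of Lemma 8

We record neighborhoods by coloring a power of the graph, a standard device in the theory of graph limits (see, e.g., [8]). Implied constants are computable from $\mathcal T$.

**The graph.** Let $r\ge1$ bound the lengths of the words in $K$. Given an action on $X$, let $\mathbb F(A)\times\mathbb Z_3$ act on $Y=X\times\mathbb Z_3$. The action of $\mathbb F(A)$ on $Y$ still has value $\omega$.

Let $W=\{\text{words of length}\le r\}\times\mathbb Z_3$. Form $H$ on $Y$ by joining $y$ to $yw$ whenever $w\in W$ and $yw\ne y$. Every node has degree at least 2. Every edge from $y$ to $yw$ lies in a triangle, because one of the two other $\mathbb Z_3$-translates of $yw$ differs from $y$.

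Greedily assign *tags* $\chi:Y\to\{1,\dots,|W|^4\}$ that are distinct on each set $yW^2$. The *label* of $y$ is the function $w\mapsto\chi(yw)$ on $W$. Color each edge by the unordered pair of labels at its ends.

This coloring is proper, and the number $s$ of possible colors depends only on $\mathcal T$. The star of a node determines its label, which is the unique element common to all colors in the star. A word $w\in K$ fixes a node with label $\alpha$ if and only if $\alpha(w)=\alpha(1)$.

**Most corners close.** Let $T=\{\{\alpha,\beta\},\{\alpha,\gamma\},\{\beta,\gamma\}\}$ be the color set of a triangle in $H$. A *corner* for $(T,\alpha)$ is a node with edges colored $\{\alpha,\beta\}$ and $\{\alpha,\gamma\}$. It is *closed* if the other ends of these edges are joined in color $\{\beta,\gamma\}$. In any properly colored graph, the closed corners for $(T,\alpha)$ are in bijection with the triangles of color set $T$.

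In $H$ every corner $y$ is closed. Let $z$ and $z'$ be its neighbors with labels $\beta$ and $\gamma$. Some edge of $H$ joins these two labels, so $\gamma(1)=\beta(w)$ for some $w\in W$. The points $zw$ and $z'$ lie in $yW^2$ and have the same tag. Hence $z'=zw$.

Let $H'$ be a δ-imitation. Its density of corners for $(T,\alpha)$ is at most $\tau_H(T)+\delta$, and its density of closed corners is at least $\tau_H(T)-\delta$.

Call a node of $H'$ *sound* if its star occurs in $H$ and all its corners are closed. Give it the label determined by its star. Call a node *good* if it and all its neighbors are sound. Degrees are at most $s$, so all but an $O(\delta)$ fraction of the nodes are good.

**The action.** Let $x$ be sound with label $\alpha$, and let $g\in A\cup A^{-1}$. If $\alpha(g)=\alpha(1)$, put $x*g=x$. Otherwise let $x*g$ be the neighbor along the unique color $\{\alpha,\beta\}$ in its star with $\beta(1)=\alpha(g)$. In $H$ this rule gives $y*g=yg$.

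Let $x$ be good, and choose $y\in Y$ with the same star. Let $\varphi$ be the bijection from $yW$ to the closed neighborhood of $x$ that sends $y$ to $x$ and preserves the colors of the edges at $y$. Since the corners at $x$ are closed, $\varphi$ maps every edge inside $yW$ to an edge of the same color.

The map $\varphi$ also preserves labels. Each neighbor $z$ of $y$ lies in a triangle with $y$. So the sound node $\varphi(z)$ has two edges whose colors share only the label of $z$. Consequently

$$\varphi(z)*g=\varphi(zg)\qquad\text{whenever }z,zg\in yW.\tag{6}$$

In particular, $(x*g)*g^{-1}=x$ for every good $x$ and every $g\in A\cup A^{-1}$.

For $g\in A$, the map $x\mapsto x*g$ is therefore injective on the nodes $x$ for which both $x$ and $x*g$ are good. Extend it to a permutation of $V(H')$. These permutations define an action of $\mathbb F(A)$. For every $g\in A\cup A^{-1}$, it satisfies $xg=x*g$ whenever $x$ and $x*g$ are good.

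Suppose that $x$ and all its neighbors are good, as holds for all but an $O(\delta)$ fraction of nodes. Induction on word length with (6) gives $xw=\varphi(yw)$ for all words $w$ of length at most $r$. So $x$ and $y$ are fixed by the same words of $K$, and this set of words depends only on their common star.

The star distributions of $H$ and $H'$ differ by at most $\delta$. Hence the new action has value at least $\omega-O(\delta)$. ■
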